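# A Quantum Advantage in Linear-Quadratic-Gaussian Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that shared entanglement can lower the optimal cost of a linear-quadratic-Gaussian (LQG) team. In our example one player sees a scalar Gaussian state and pays for a scalar control. The other sees noisy readings of the state and of the control, and estimates the state. For every sufficiently small control weight, and all state variances above a threshold depending on that weight, projective measurements on one Bell state outperform every classical strategy, linear or not. The gap is not explicit. It follows that an information structure, with dimensions and coefficients left free, admits an LQG quantum advantage if and only if it is not partially nested. In Witsenhausen's scalar problem, we prove that entanglement is useless throughout the region where linear control is classically optimal. Yet two problems from this region, played in parallel with suitably weighted costs, have a quantum advantage.

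## 1 Introduction

LQG teams are the standard setting for studying information structures. Linear strategies are optimal when the structure is static [1] or partially nested [2]. Witsenhausen [3] showed that nonlinear strategies can otherwise do better.

Entanglement offers a further enlargement of the strategy space. Duy, McKague and Wehner [4] obtained a quantum advantage in an integer-valued version of Witsenhausen's circuit, using a channel built from a Kochen–Specker set. They asked which control circuits benefit from entanglement. Advantages have since been found in static teams [5], decentralized POMDPs [6] and distributed coordination [7]. Baruah, Teli and Kulkarni [8] asked what becomes of the quantum advantage under a dynamic, non-classical information structure. They analysed a dynamic CHSH game and drew an analogy with Witsenhausen's counterexample.

These examples all have discrete actions. They leave open whether entanglement is of any use when the noise is Gaussian, the observations are linear and the cost is convex. We know of no earlier example of this kind. One difficulty is that the classical optimum, which has to be beaten, is generally unknown. Our proof compares the two optima without computing either.

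### 1.1 Main findings

1. **A quantum advantage with two scalar actions.** In the Gaussian test channel with decoder side information, one Bell state beats all classical strategies when the control weight is small and the state variance is large enough (Theorem 3.1).
2. **Witsenhausen's problem.** Lu and Li [9] determined the parameters for which linear strategies are classically optimal. For all these parameters they remain optimal against quantum strategies (Theorem 4.1). A suitably weighted pair of such problems nevertheless has a quantum advantage (Theorem 4.2).
3. **A characterization.** An information structure supports some LQG team with a quantum advantage exactly when it is not partially nested (Theorem 5.1).

The first result rests on a discontinuity. When control is cheap, a best response to a good estimator must jump. Reflecting the strategy about the jump gives a second, equally good strategy, and the Bell state can select between the two. We then tilt the measurements by an amount proportional to $t$. This costs at most $t^2$, and gains order $t^2/s$ at distance $s$ from the jump. Since $\int_0^1 ds/s$ diverges, the gain can be made to exceed the cost.

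### 1.2 Assumptions and limitations

The shared quantum state is independent of the Gaussian variables, and all observations and actions are classical. As in [8], the first player signals to the second, so our examples are not Bell tests. The gap comes from a compactness argument, and we give no numerical bound on it. We do not settle the single scalar Witsenhausen problem outside its linear region.

## 2 Preliminaries

We write $\varphi$ for the standard normal density. The variables $z,z_1,z_2$ are standard normal and independent of each other and of the state.

### 2.1 LQG Teams and Information Structures

Players $1,\dots,n$ choose finite-dimensional real actions $u_1,\dots,u_n$ in this order. Let $\xi$ be a centred Gaussian vector. There are finitely many vector-valued signals
$$s_m=A_m\xi+\sum_{l\in P_m}D_{ml}u_l .$$
Player $i$ observes $y_i=(s_m)_{m\in I_i}$, where $P_m\subseteq\{1,\dots,i-1\}$ for $m\in I_i$. The cost is a positive semidefinite quadratic form in $(\xi,u)$ that is positive definite in $u$.

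The *information structure* is the collection of sets $(P_m)$ and $(I_i)$. It is *partially nested* if $m\in I_i$ and $l\in P_m$ imply $I_l\subseteq I_i$.

### 2.2 Two Scalar Teams

Both teams have parameters $k,\sigma>0$. We call the players Alice and Bob.

**The side-information team $\mathsf T(k,\sigma)$.** Alice sees $x\sim N(0,\sigma^2)$ and plays $u$. Bob sees
$$y=x+z_1,\qquad r=u+z_2,$$
and plays $v$. The cost is $k^2u^2+(x-v)^2$. This is a standard problem in zero-delay source-channel coding [10].

**Witsenhausen's team $\mathsf W(k,\sigma)$.** Alice sees $x_0\sim N(0,\sigma^2)$ and plays $u$, producing $x_1=x_0+u$. Bob sees $y=x_1+z$ and plays $v$. The cost is $k^2u^2+(x_1-v)^2$.

### 2.3 Strategy Classes

A *classical* strategy (class $\mathsf C$) makes each action a Borel function of the player's observation. Private or shared randomness does not lower the optimal cost, since one may fix a favourable realization.

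In a *quantum* strategy (class $\mathsf Q$) the players share a state on a tensor product of Hilbert spaces of arbitrary finite dimensions. Each player measures their own factor and plays the outcome. The measurement is a POVM on the action space that depends measurably on the observation.

In a *projective* strategy (class $\perp$) two players share the Bell state $(|00\rangle+|11\rangle)/\sqrt2$. Each measures in an orthonormal basis depending on the observation, and plays a function of the observation and the outcome. Unlike in [8], the action may ignore the outcome, so $\mathsf C\subseteq{\perp}\subseteq\mathsf Q$.

We write $J^*_{\mathsf A}$ for the infimum of the expected cost over a class $\mathsf A$. A team has a *quantum advantage* if $J^*_{\mathsf Q}<J^*_{\mathsf C}$.

## 3 Team Optimal Cost with Side Information

**Theorem 3.1.** *There is $k_0>0$ with the following property. For every $k\in(0,k_0)$ there is $\gamma>0$ such that, for all $\sigma>0$, the team $\mathsf T(k,\sigma)$ satisfies*
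$$J^*_\perp\le J^*_{\mathsf C}-\gamma+\frac6\sigma .$$
*In particular, $J^*_\perp<J^*_{\mathsf C}$ whenever $\sigma>6/\gamma$.*

### 3.1 Classical Strategies

For large $\sigma$ the prior is nearly flat, so we first study a flat prior. An *encoder* is a stochastic kernel $\nu(du|x)$ from $\mathbb R$ to $\mathbb R$. Define
$$p_\nu(y,r)=\iint\varphi(y-x)\varphi(r-u)\,\nu(du|x)\,dx,$$
$$g_\nu(y,r)=\frac1{p_\nu(y,r)}\iint x\,\varphi(y-x)\varphi(r-u)\,\nu(du|x)\,dx .$$
Thus $g_\nu(y,\cdot)$ is the best estimator of $x\sim N(y,1)$ from $u+z_2$. Let $m_\nu(y)\in[0,1]$ be its mean squared error.

If Bob uses $g_\nu$, the cost of playing $u$ at $x$ and its optimal value are
$$H_\nu(x,u)=k^2u^2+\mathbb E\big(x-g_\nu(x+z_1,u+z_2)\big)^2,\qquad h_\nu(x)=\inf_uH_\nu(x,u).$$

A periodic encoder always comes with a specified period $T$, which need not be minimal. Its cost per period is
$$F(\nu)=\int_0^T\Big[k^2\!\int u^2\nu(du|x)+m_\nu(x)\Big]dx=\int_0^T\!\!\int H_\nu(x,u)\,\nu(du|x)\,dx\ \ge\int_0^Th_\nu(x)\,dx. \tag{1}$$
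The second equality follows from Fubini's theorem and $g_\nu(y+T,r)=g_\nu(y,r)+T$. Put
$$j=\inf\{F(\nu)/T:\ \nu\text{ periodic with period }T>0\}.$$
The zero control gives $j\le1$.

Let $\mathcal K_B$ be the set of encoders with $\iint u^2(1+x^2)^{-1}\nu(du|x)\,dx\le B$. We give it the topology of weak convergence of the finite measures $(1+x^2)^{-1}\nu(du|x)\,dx$.

**Lemma 3.2.** *The space $\mathcal K_B$ is compact and metrizable. Moreover:*

1. *For $\nu\in\mathcal K_B$, the function $g_\nu$ is strictly increasing in $y$, and $|g_\nu(y,r)|\le C_B(1+|y|+|r|)$ with $C_B$ depending only on $B$.*
2. *For $\nu\in\mathcal K_B$, the function $H_\nu$ is real analytic. The least minimizer $f_\nu(x)$ of $H_\nu(x,\cdot)$ exists, and $f_\nu$ is Borel and locally bounded.*
3. *If $\nu_n\to\nu$ in $\mathcal K_B$, then $g_{\nu_n}\to g_\nu$ and $m_{\nu_n}\to m_\nu$ pointwise. Also $H_{\nu_n}\to H_\nu$ and $h_{\nu_n}\to h_\nu$ locally uniformly.*

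**Proposition 3.3.** *In $\mathsf T(k,\sigma)$ we have $J^*_{\mathsf C}\ge j-6/\sigma$.*

Our quantum strategy gains a fixed amount once per period, and the period may be long. We therefore need encoders whose total excess cost over a period is small.

**Proposition 3.4.** *For every $\delta\in(0,1)$ there is an encoder $\nu$ with period $T\ge1/\delta$ and $F(\nu)\le jT+\delta$.*

**Proposition 3.5.** *For every sufficiently small $k$ there are $B>0$, a point $c\in\mathbb R$, and periodic encoders $\nu_n\to\nu$ in $\mathcal K_B$, with periods $T_n\to\infty$, such that:*

1. *$F(\nu_n)-jT_n\to0$;*
2. *the one-sided limits $f_\nu(c+)$ and $f_\nu(c-)$ exist and differ.*

These four statements are proved in the Appendix.

### 3.2 Quantum Strategies

#### 3.2.1 Expected costs

Fix $\nu\in\mathcal K_B$, a point $c$, a number $t>0$ and a Borel function $\psi(y,r)$ with $|\psi|\le1$. Write $g=g_\nu$ and $H=H_\nu$. The reflected state and estimator are
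$$\bar x=2c-x,\qquad \bar g(y,r)=2c-g(2c-y,r).$$
Because $z_1$ is symmetric, the cost of playing $u$ at $x$ against $\bar g$ is $H(\bar x,u)$.

Consider the following projective strategy. Bob measures in an eigenbasis of
$$V(y,r)=\begin{pmatrix}g(y,r)&t\psi(y,r)\\ t\psi(y,r)&\bar g(y,r)\end{pmatrix}$$
and plays the eigenvalue he obtains. Alice chooses real numbers $a,b,\theta$ as functions of $x$. She measures in the basis $(\cos\theta,\sin\theta)$, $(-\sin\theta,\cos\theta)$. She plays $a$ on the first outcome and $b$ on the second.

Define
$$N(x,u)=\mathbb E\big[\psi(y,r)\big(g(y,r)+\bar g(y,r)-2x\big)\big],\qquad (y,r)=(x+z_1,u+z_2).$$

**Lemma 3.6.** *The expected cost of this strategy, given $x$, is*
$$\Gamma(x)+\tfrac12t^2\,\mathbb E\big[\psi(x+z_1,a+z_2)^2+\psi(x+z_1,b+z_2)^2\big], \tag{2}$$
*where*
$$\begin{aligned}\Gamma(x)={}&\tfrac12\cos^2\theta\,[H(x,a)+H(\bar x,b)]+\tfrac12\sin^2\theta\,[H(\bar x,a)+H(x,b)]\\&+t\sin\theta\cos\theta\,[N(x,a)-N(x,b)].\end{aligned}$$

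*Proof.* Alice's outcomes are equally likely. Her basis is real, so Bob's qubit is left in the basis vector $e$ that she obtained. Given $e$ and $(y,r)$, his mean squared error is $e^\top(xI-V)^2e$. We have
$$(xI-V)^2=\begin{pmatrix}(x-g)^2&t\psi(g+\bar g-2x)\\ t\psi(g+\bar g-2x)&(x-\bar g)^2\end{pmatrix}+t^2\psi^2I .$$
Add the control cost, and average over the noise and the two outcomes. ∎

#### 3.2.2 Quantum advantage

*Proof of Theorem 3.1.* Take $\nu_n,\nu,c$ from Proposition 3.5, and write $f=f_\nu$ and $h=h_\nu$. Set $a_0=f(c+)$, $b_0=f(c-)$, and
$$\psi(y,r)=\mathbf 1_{[c,c+1]}(y)\,\operatorname{sgn}\big(\varphi(r-a_0)-\varphi(r-b_0)\big).$$

**Step 1: a gain near the jump.** For $x=c+s$ with $0<s\le1$, let Alice use $a=f(c+s)$ and $b=f(c-s)$. Lemma 3.6 gives
$$\Gamma(x)=\tfrac12[h(x)+h(\bar x)]+\tfrac12\Delta(s)\sin^2\theta+t\,\eta(s)\sin\theta\cos\theta, \tag{3}$$
where
$$\Delta(s)=H(\bar x,a)-H(x,a)+H(x,b)-H(\bar x,b),\qquad \eta(s)=N(x,a)-N(x,b).$$
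The actions $a,b$ are bounded, $H$ is smooth, and $x-\bar x=2s$. Hence $\Delta(s)\le\Lambda s$ for some $\Lambda>0$.

The function $N$ is continuous, so $\eta$ is bounded. As $s\downarrow0$ it tends to
$$\int_c^{c+1}\!\!\int_{\mathbb R}\big[g(y,r)-g(2c-y,r)\big]\,\varphi(y-c)\,\big|\varphi(r-a_0)-\varphi(r-b_0)\big|\,dr\,dy .$$
This is positive, because $g$ is strictly increasing in $y$ and $a_0\ne b_0$. We can therefore fix $s_0\in(0,1)$ with
$$\int_{s_0}^1\frac{\eta(s)^2}{2\Lambda s}\,ds>3 .$$

For $s\in[s_0,1]$ choose $\theta=-\arctan\big(t\eta(s)/(\Lambda s)\big)$. The last two terms in (3) then sum to at most
$$-\cos^2\theta\;\frac{t^2\eta(s)^2}{2\Lambda s}.$$
As $t\to0$, we have $\cos\theta\to1$ uniformly on $[s_0,1]$. Fix $t>0$ small enough that
$$\int_{c+s_0}^{c+1}\Big(\Gamma(x)-\tfrac12[h(x)+h(\bar x)]\Big)dx\le-3t^2. \tag{4}$$

**Step 2: a periodic strategy.** Apply the construction of Section 3.2.1 to $\nu_n$, with the same $c$ and $t$, and with the $T_n$-periodic extension $\psi_n$ of $\psi$ in $y$. Let $N_n,\Gamma_n$ be the resulting functions, and write $h_n=h_{\nu_n}$.

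Alice's rule is $T_n$-periodic. On $[c+s_0,c+1]$ she uses the values $a,b,\theta$ of Step 1. On the rest of the period she uses
$$\theta=0,\qquad a=f_{\nu_n}(x),\qquad b=f_{\nu_n}(\bar x),$$
so that $\Gamma_n(x)=\frac12[h_n(x)+h_n(\bar x)]$ there. Bob's matrix satisfies $V(y+T_n,r)=V(y,r)+T_nI$. Thus the conditional cost $C_n(x)$ has period $T_n$.

Since $T_n\to\infty$, we have $\psi_n\to\psi$ pointwise. Lemma 3.2 and dominated convergence give $N_n\to N$, $H_{\nu_n}\to H$ and $h_n\to h$, locally uniformly. Hence (4) holds for $\Gamma_n$ and $h_n$ with an error $o(1)$.

The second term of (2) is at most $\Pr(x+z_1\in[c,c+1]+T_n\mathbb Z)\,t^2$. Its integral over a period is therefore at most $t^2$. Using (1) and Proposition 3.5, we get
$$\int_0^{T_n}C_n(x)\,dx\le\int_0^{T_n}h_n(x)\,dx-2t^2+o(1)\le jT_n-2t^2+o(1).$$
Fix $n$ for which the left side is at most $jT_n-t^2$, and set $\gamma=t^2/T_n$.

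**Step 3: the Gaussian prior.** Let the players apply this strategy to $x+\tau$ and $(y+\tau,r)$, and let Bob subtract $\tau$ from his output. The expected cost is $\mathbb E\,C_n(x+\tau)$. Its average over $\tau\in[0,T_n]$ is at most $j-\gamma$. So $J^*_\perp\le j-\gamma$ for every $\sigma$, and Proposition 3.3 completes the proof. ∎

## 4 Witsenhausen's Problem

### 4.1 One Scalar Problem

The function $\kappa(\alpha)=\alpha(2-\alpha)(1+\alpha)^2$ increases from $0$ to $4$ on $[0,1]$. Put $k_\sigma=0$ for $\sigma\le\frac12$. For $\sigma>\frac12$ put
$$k_\sigma=\sqrt{\kappa\big(1-\kappa^{-1}(\sigma^{-2})\big)}<2 .$$
Lu and Li [9] show that linear strategies are classically optimal in $\mathsf W(k,\sigma)$ exactly when $k\ge k_\sigma$. We extend the sufficiency to quantum strategies, without using their result.

**Theorem 4.1.** *If $k\ge k_\sigma$, and in particular if $k\ge2$, a linear strategy is optimal over $\mathsf Q$ in $\mathsf W(k,\sigma)$.*

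*Proof.* We first find $\alpha\in(0,1)$ with
$$\kappa(\alpha)\le k^2,\qquad \sigma=\Sigma(\alpha):=\frac{\alpha}{\sqrt{1-\alpha^2}}\Big(1+\frac{(1-\alpha^2)^2}{k^2}\Big).$$
We have $\Sigma(0)=0$ and $\Sigma(1-)=\infty$, which settles the case $k\ge2$. For $k<2$, let $\kappa(\alpha_k)=k^2$. The identity
$$\kappa(\alpha)+(1-\alpha^2)^2=(1+\alpha)^2 \tag{5}$$
gives $\Sigma(\alpha_k)^2=1/\kappa(1-\alpha_k)$. This is at least $\sigma^2$ when $k\ge k_\sigma$, so a solution $\alpha\le\alpha_k$ exists.

Put $\beta=\alpha^2$ and $\lambda=k^2/(k^2+(1-\beta)^2)$. Then $1+\lambda^2\sigma^2=1/(1-\beta)$. Let $J_{\rm lin}$ be the cost of the strategy $x_1=\lambda x_0$, $v=\beta y$.

For a quantum strategy with finite cost $J$, write $x_1=\lambda x_0+d$ and $v=\beta y+b$. Both $d$ and $b$ are square integrable. The choice of $\lambda$ cancels the term in $\mathbb E[x_0d]$, leaving
$$J-J_{\rm lin}=\big(k^2+(1-\beta)^2\big)\mathbb Ed^2+\mathbb Eb^2-2\,\mathbb E\big[b\big((1-\beta)y-z\big)\big]. \tag{6}$$

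Split $z=z'+z''$ into independent centred Gaussians with variances $\alpha/(1+\alpha)$ and $1/(1+\alpha)$. Put
$$\zeta=(1-\beta)y-(1+\alpha)z''.$$
The centred variable $(1+\alpha)z''-z$ is independent of $(x_0,u,z,b)$. Hence the last expectation in (6) equals $\mathbb E[b\zeta]$.

Consider a reference experiment in which Alice measures as before, but Bob receives $y=\lambda x_0+z'+z''$. In both experiments, $v$ is generated from $(x_0,u,y)$ by the same kernel. The two laws of $(x_0,u,y-z'',z'',v)$ therefore differ only through a shift by $d$ in the conditional law of $y-z''$. The relative entropy of the true law with respect to the reference law is
$$\frac{1+\alpha}{2\alpha}\,\mathbb Ed^2 .$$

In the reference experiment, $\zeta$ and $y$ are jointly Gaussian and uncorrelated, and $\zeta$ has variance $\alpha(1+\alpha)$. Bob's input does not depend on Alice's outcome, and his reduced state does not depend on $x_0$. So the law of $b$ given $(x_0,z',z'')$ depends only on $y$. Thus $b$ is independent of $\zeta$, and
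$$\mathbb E_{\rm ref}\exp\Big(\frac{2b\zeta-b^2}{2\alpha(1+\alpha)}\Big)=1 .$$

The variational inequality $\mathbb E_PG\le D(P\|Q)+\log\mathbb E_Qe^G$ now gives, under the true law,
$$2\,\mathbb E[b\zeta]-\mathbb Eb^2\le(1+\alpha)^2\,\mathbb Ed^2 .$$
By (5) and (6), $J-J_{\rm lin}\ge(k^2-\kappa(\alpha))\,\mathbb Ed^2\ge0$. ∎

### 4.2 Two Problems in Parallel

In parallel play the two problems have independent initial states and noises. Alice sees both initial states and Bob sees both observations. This is Witsenhausen's problem in $\mathbb R^2$ with diagonal covariances and weights.

**Theorem 4.2.** *Fix $k,\sigma$ for which $J^*_\perp<J^*_{\mathsf C}$ in $\mathsf T(k,\sigma)$. For all sufficiently small $\varepsilon>0$:*

1. *neither $\mathsf W(k/\varepsilon,\varepsilon)$ nor $\mathsf W(1/\varepsilon,\sigma)$ has a quantum advantage;*
2. *their parallel play, with costs weighted by $\varepsilon^2$ and $1$ respectively, satisfies $J^*_\perp<J^*_{\mathsf C}$.*

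*Proof.* The first claim follows from Theorem 4.1. For the second, let $x'$ and $x$ be the initial states, $w'$ and $w$ Alice's controls, and $v'$ and $v$ Bob's actions. The cost is
$$k^2w'^2+\varepsilon^2(x'+w'-v')^2+\varepsilon^{-2}w^2+(x+w-v)^2 .$$

Take a projective strategy for $\mathsf T(k,\sigma)$, with Alice's action $u$. Let her play $w'=u-x'$ and $w=0$. Bob then has exactly the observations $(y,r)$ of $\mathsf T(k,\sigma)$. He plays $v$ as before and $v'=r$. The expected cost increases by $(1+k^2)\varepsilon^2$.

Conversely, take a classical parallel strategy with cost $J\le2$. Only such strategies matter, since zero control achieves cost at most $1+\varepsilon^2$. Then $\mathbb Ew^2\le2\varepsilon^2$. With $u=x'+w'$, the triangle inequality gives
$$k^2\,\mathbb Eu^2+\mathbb E(x-v)^2\le J+O(\varepsilon),$$
uniformly over these strategies.

In $\mathsf T(k,\sigma)$, let Alice generate $x'$ privately and play this $u$. Let Bob use his old rule for $v$, clipped to $[-A,A]$. Removing $w$ from his observation changes the joint law of $x$ and the observations by at most $\mathbb E|w|\le\sqrt2\,\varepsilon$ in total variation.

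On $|x|\le A$, clipping does not increase the squared error and bounds it by $4A^2$. On $|x|>A$, the squared error is at most $4x^2$. Hence the classical optimum of $\mathsf T(k,\sigma)$ is at most
$$J+O(\varepsilon)+6A^2\varepsilon+4\,\mathbb E[x^2;|x|>A].$$
With $A=\varepsilon^{-1/4}$ this is $J+o(1)$. The strict gap therefore persists for small $\varepsilon$. ∎

## 5 Quantum Advantage under Varying Information Structures

**Theorem 5.1.** *Fix an information structure in the sense of Section 2.1.*

1. *If it is partially nested, every LQG team with this structure has a linear strategy that is optimal over $\mathsf Q$.*
2. *Otherwise, some LQG team with this structure has a quantum advantage. Scalar actions and one Bell state shared by two players suffice.*

*Proof.* 1. Let $\hat y_i=(A_m\xi)_{m\in I_i}$ and $S_i=\{l\le i:I_l\subseteq I_i\}$. By partial nestedness, the observations of players in $S_i$ are functions of $\hat y_i$ and of earlier actions in $S_i$. The remaining players measure other tensor factors, and their outcomes are never used within $S_i$. Omitting them leaves the law of the actions in $S_i$ unchanged. Hence the law of $u_i$ given $\xi$ depends only on $\hat y_i$.

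A strategy of finite cost has square-integrable actions, so $\mathbb E[u_i|\xi]$ is a well-defined function of $\hat y_i$. By Jensen's inequality, replacing each $u_i$ by this function does not increase the cost. Thus $J^*_{\mathsf Q}$ is at least the classical optimum of the static team with observations $\hat y_i$.

By Radner's theorem [1], a static team with centred jointly Gaussian data and a quadratic cost strictly convex in the actions has a linear optimum. As in [2], this optimum can be played in the original team. Indeed, by induction, every action entering $y_i$ is a linear function of a subvector of $y_i$. So player $i$ can compute $\hat y_i$ linearly.

2\. There are players $l,i$ and signals $m,m'$ with $m\in I_i$, $l\in P_m$ and $m'\in I_l\setminus I_i$. Causality gives $m\notin I_l$. Set
$$s_{m'}=x,\qquad s_m=(x+z_1,\ u_l+z_2),$$
and set all other signals to zero. Use the cost $k^2u_l^2+(x-u_i)^2$ plus the squares of the other actions. The other players optimally play zero, which leaves $\mathsf T(k,\sigma)$. Apply Theorem 3.1. ∎

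| Team | Quantum advantage |
|---|---|
| Any partially nested LQG team | No |
| Any other information structure | Yes, for some LQG data |
| $\mathsf T(k,\sigma)$ with $k<k_0$ and $\sigma>6/\gamma(k)$ | Yes, with one Bell state |
| $\mathsf W(k,\sigma)$ with $k\ge k_\sigma$ | No |
| A suitably weighted pair of such Witsenhausen problems | Yes, with one Bell state |

*Table 1: Summary of results.*

## 6 Discussion

Near the jump, Alice is almost indifferent between two distinct controls, so she has a nearly free binary choice. Bob's side information selects his measurement. This resembles an entanglement-assisted random access code [11], and related one-shot gains are known for finite noisy channels [12]. In our setting the binary choice is absent from the model and is created by the classical optimization.

The proof uses the symmetry $x\mapsto2c-x$ with the control unchanged. A single scalar Witsenhausen problem lacks this symmetry, because Bob observes the state and the control only through their sum. Whether $\mathsf W(k,\sigma)$ has a quantum advantage for some $k<k_\sigma$ remains open. So does the size of the best possible gain in $\mathsf T(k,\sigma)$.

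## 7 Conclusion

Partial nestedness, the condition under which Ho and Chu proved linear optimality, is exactly the structural condition that rules out a quantum advantage in LQG teams. Without it, one Bell state can improve on all classical strategies, even with two players and scalar actions.

## References

[1] R. Radner, Team decision problems, *Ann. Math. Statist.* 33 (1962), 857–881.

[2] Y.-C. Ho and K.-C. Chu, Team decision theory and information structures in optimal control problems, Part I, *IEEE Trans. Automat. Control* 17 (1972), 15–22.

[3] H. S. Witsenhausen, A counterexample in stochastic optimum control, *SIAM J. Control* 6 (1968), 131–147.

[4] N. T. Duy, M. McKague and S. Wehner, Entanglement improves classical control, arXiv:1307.1569.

[5] S. A. Deshpande and A. A. Kulkarni, The quantum advantage in decentralized control, arXiv:2207.12075.

[6] V. Anantharam, Quantum advantage in decentralized control of POMDPs: A control-theoretic view of the Mermin–Peres square, arXiv:2501.16690.

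[7] F. Ferreira da Silva and S. Wehner, Entanglement improves coordination in distributed systems, arXiv:2602.04588.

[8] D. Baruah, S. Teli and A. A. Kulkarni, Nonlocal teams and information structures, arXiv:2606.08645.

[9] Y. Lu and T. Li, Linear optimality in the Witsenhausen's counterexample, arXiv:2610.25853.

[10] E. Akyol, K. Viswanatha, K. Rose and T. Ramstad, On zero-delay source-channel coding, *IEEE Trans. Inform. Theory* 60 (2014), 7473–7489.

[11] M. Pawłowski and M. Żukowski, Entanglement-assisted random access codes, *Phys. Rev. A* 81 (2010), 042326.

[12] R. Prevedel, Y. Lu, W. Matthews, R. Kaltenbaek and K. J. Resch, Entanglement-enhanced classical communication over a noisy classical channel, arXiv:1010.2566.

[13] J. N. Mather, Variational construction of connecting orbits, *Ann. Inst. Fourier* 43 (1993), 1349–1386.

[14] Y. Kochman and R. Zamir, Joint Wyner–Ziv/dirty-paper coding by modulo-lattice modulation, *IEEE Trans. Inform. Theory* 55 (2009), 4878–4889.

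[15] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* 84 (1996), 497–540.

## A Appendix: Proofs for Section 3.1

### A.1 Lemma 3.2

The measures defining $\mathcal K_B$ have a fixed finite first marginal and a bounded second moment in $u$. They form a tight, weakly closed set, which is therefore compact and metrizable.

1\. The derivative $\partial_yg_\nu$ is the posterior variance of $x$. It is positive because the posterior has a density.

By Markov's inequality, $\nu(du|x)\,dx$ gives mass at least $1$ to $[-1,1]\times[-\sqrt{2B},\sqrt{2B}]$. Hence
$$p_\nu(y,r)\ge\varphi(|y|+1)\,\varphi(|r|+\sqrt{2B}).$$
Jensen's inequality for the posterior gives
$$e^{(g_\nu-y)^2/4}\le\frac1{\sqrt{2\pi}\,p_\nu}\int e^{s^2/4}\varphi(s)\,ds\le\frac1{p_\nu}.$$
Together these prove the linear growth bound.

2\. The function $H_\nu$ is a polynomial in $x$, $u$ and the Gaussian convolutions of $g_\nu$ and $g_\nu^2$. It is therefore real analytic. Since $H_\nu\ge k^2u^2$, the minimization may be restricted to $k^2u^2\le H_\nu(x,0)$. For bounded $x$, this range is bounded uniformly over $\mathcal K_B$. The least minimizer thus exists and is locally bounded. It is lower semicontinuous, hence Borel.

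3\. Weak convergence gives pointwise convergence of $p_{\nu_n}$ and $g_{\nu_n}$. The growth bound and dominated convergence give local uniform convergence of $H_{\nu_n}$. The bound on minimizers gives the same for $h_{\nu_n}$. Finally,
$$m_\nu(y)=1-\int(g_\nu-y)^2p_\nu\,dr,\qquad\int(g_\nu-y)^4p_\nu\,dr\le3 .$$
The densities $p_{\nu_n}(y,\cdot)$ converge in $L^1$ by Scheffé's lemma. Truncating $(g_{\nu_n}-y)^2$ at level $K$ changes the first integral by at most $3/K$. Hence $m_{\nu_n}(y)\to m_\nu(y)$. ∎

### A.2 Proposition 3.3

Let $\omega(d)=4\,\mathbb E[z^2;|z|>d]$, so that $\int_0^\infty\omega=8\sqrt{2/\pi}$. Clipping any estimator $g(r)$ to $[y-d,y+d]$ shows that
$$m_\nu(y)\le\int_{y-d}^{y+d}\!\!\int\varphi(y-x)\,\mathbb E\big(x-g(u+z_2)\big)^2\,\nu(du|x)\,dx+\omega(d). \tag{7}$$
In particular,
$$|m_\nu(y)-m_{\nu'}(y)|\le\omega(d)\quad\text{if }\nu=\nu'\text{ on }(y-d,y+d). \tag{8}$$

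Take a classical strategy with conditional cost $C(x)$. For $\ell>0$, let $\nu$ be the $2\ell$-periodic extension of Alice's rule on $[-\ell,\ell)$. Apply (7) to Bob's rule with $d=\ell-|y|$, and integrate over $|y|<\ell$. This gives
$$2\ell j\le F(\nu)\le\int_{-\ell}^\ell C(x)\,dx+16\sqrt{2/\pi}.$$
Let $\varphi_\sigma$ be the density of $N(0,\sigma^2)$. Multiply by $-\varphi_\sigma'(\ell)$ and integrate over $\ell>0$. We obtain $j\le\mathbb E\,C(x)+16/(\pi\sigma)$, and $16/\pi<6$. ∎

### A.3 Proposition 3.4

We cut a nearly optimal encoder at places where it nearly repeats, and close each piece into a loop. The idea is familiar from Aubry–Mather theory [13].

Choose $\rho\ge1/\delta$ such that $\int_\rho^\infty\omega$ and $\rho\,\omega(\rho)$ are both at most $\delta/12$. Put $B=4\pi/k^2$.

For $\mu,\mu'\in\mathcal K_B$, let $\mu\vee\mu'\in\mathcal K_{2B}$ equal $\mu$ for $x<0$ and $\mu'$ for $x\ge0$. This operation is continuous, since the line $x=0$ has measure zero. By Lemma 3.2, the function
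$$(\mu,\mu',\mu'')\longmapsto\int_{-\rho}^\rho|m_{\mu\vee\mu'}(y)-m_{\mu''}(y)|\,dy \tag{9}$$
is uniformly continuous on $\mathcal K_B^3$. It vanishes on the diagonal. We can therefore partition $\mathcal K_B$ into finitely many Borel cells, say $M$, so that (9) is at most $\delta/12$ for triples in one cell.

Now take an encoder $\nu$ with period $T$ and
$$F(\nu)\le\Big(j+\frac\delta{16M\rho}\Big)T\le2T .$$
Replacing $T$ by a multiple, assume $T\ge2\rho$. Write $\nu^\tau(du|x)=\nu(du|x+\tau)$.

For these translates, the integral defining $\mathcal K_B$ has average at most $2\pi/k^2$ over $\tau$. So $\nu^\tau\in\mathcal K_B$ for at least half of the circle $\mathbb R/T\mathbb Z$. One cell then contains $\nu^\tau$ for a set of $\tau$ of measure at least $T/(2M)$.

A maximal $2\rho$-separated subset of that set has $n\ge T/(8M\rho)$ points. List them as $\tau_1<\dots<\tau_n$, and put $\tau_{n+1}=\tau_1+T$. Let $\nu_i$ have period $T_i=\tau_{i+1}-\tau_i\ge2\rho$ and agree with $\nu$ on $[\tau_i,\tau_{i+1})$. We compare $m_{\nu_i}$ with $m_\nu$ on this interval.

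- At distance $d\ge\rho$ from the nearer endpoint, (8) bounds the difference by $\omega(d)$.
- Within $2\rho$ of either endpoint, $\nu_i$ agrees with the translate of $\nu^{\tau_{i+1}}\vee\nu^{\tau_i}$ to that endpoint. By (8) and (9), the points within $\rho$ of this endpoint contribute at most $\rho\,\omega(\rho)+\delta/12$ to the integrated difference.

The integrated difference is thus at most $\delta/2$. The control costs agree on each interval, so
$$\sum_{i=1}^n\big(F(\nu_i)-jT_i\big)\le\frac{\delta T}{16M\rho}+\frac{n\delta}2\le n\delta .$$
Some $\nu_i$ has the required properties. ∎

### A.4 Proposition 3.5

**Step 1: the optimal cost is small.** We use modulo encoding, as in [14]. Let $T=\log(1/k)$ and $u=k^{-1/2}(x\bmod T)$. Bob plays the point of $k^{1/2}r+T\mathbb Z$ nearest to $y$.

His error has size $k^{1/2}|z_2|$ unless $|z_1-k^{1/2}z_2|\ge T/2$. That event has probability at most $2e^{-T^2/16}$, and the error never exceeds $|z_1|+T/2$. Hence
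$$j\le kT^2+k+O\big(T^2e^{-T^2/32}\big)<k^{9/10}$$
for small $k$. Take $\nu_n$ from Proposition 3.4 with $\delta=1/n$. After discarding finitely many terms, $F(\nu_n)/T_n\le k^{9/10}$.

**Step 2: a long interval of low cost.** For given $x$, draw $u\sim\nu_n(\cdot|x)$ and put
$$E=x-g_{\nu_n}(x+z_1,u+z_2),\qquad G_n(x)=\mathbb E\big[k^2u^2+2E^2e^{|z_1|}\big].$$
For $|s|\le1$ we have $\varphi(z-s)\le e^{|z|}\varphi(z)$. Using the control drawn at $x$ in the state $x+s$ therefore gives
$$h_{\nu_n}(x+s)\le2s^2+G_n(x). \tag{10}$$

Let $x$ be uniform over a period. Then $\mathbb EE^2\le k^{9/10}$. Also $\mathbb EE^4\le48$, since $-E$ is $z_1$ minus a conditional expectation of $z_1$. Hölder's inequality gives
$$\mathbb E\big[E^2e^{|z_1|}\big]\le(\mathbb EE^2)^{9/10}\big(\mathbb E[E^2e^{10|z_1|}]\big)^{1/10}=O(k^{0.81}).$$
So the mean of $G_n$ is at most $Ck^{0.81}$, with $C$ an absolute constant.

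Let $L=\lceil k^{-3/4}\rceil$ and $B=3\pi/k^2$. Under a uniformly random translation of $\nu_n$, each of the conditions
$$\nu_n\in\mathcal K_B,\qquad\int_{-1}^{L+1}G_n(x)\,dx\le3C(L+2)k^{0.81}$$
fails with probability at most $1/3$, by Markov's inequality. Translate $\nu_n$ so that both hold. For small $k$ the last bound is below $1/100$.

For $x\in[0,L]$, apply (10) at the points within $1/10$ of $x$ and average. This gives $h_{\nu_n}(x)\le0.02+0.05$. Taking $s=0$ in (10) also bounds the integral of $h_{\nu_n}$. Pass to a subsequence with $\nu_n\to\nu$ in $\mathcal K_B$. By Lemma 3.2,
$$h_\nu\le\tfrac1{10}\ \text{ on }[0,L],\qquad\int_0^Lh_\nu(x)\,dx\le1. \tag{11}$$

**Step 3: the best response jumps.** We use o-minimality of the real field with restricted analytic functions, together with the monotonicity theorem [15]. Any function on an interval that is first-order definable in this structure is continuous and monotone on each open interval of a finite partition.

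On $[0,L]$, the function $f_\nu$ is the least minimizer of an analytic function over a compact range, so it is definable. Being bounded, it has one-sided limits everywhere.

Suppose these limits agree at every interior point. Changing finitely many values then gives a continuous function $f$ on $[0,L]$. By continuity, $H_\nu(x,f(x))=h_\nu(x)$ still holds.

We claim that $|f(x+1)-f(x)|>1$ on $[0,L-1]$. Otherwise the densities $P,P'$ of Bob's observations at the states $x$ and $x+1$ are standard planar Gaussians with centres at most $\sqrt2$ apart. Since $(x-v)^2+(x+1-v)^2\ge\frac12$ for all $v$,
$$h_\nu(x)+h_\nu(x+1)\ge\tfrac12\int\min(P,P')\ge\Pr(z>1/\sqrt2)>\tfrac15 .$$
This contradicts (11), and proves the claim.

By continuity, $f(x+1)-f(x)$ has constant sign. For each $x\in[0,1]$, the numbers $f(x),\dots,f(x+L-1)$ are therefore monotone with gaps exceeding $1$. Their squares sum to at least $(L^3-L)/12$. Hence
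$$1\ge\int_0^Lh_\nu(x)\,dx\ge k^2\int_0^Lf(x)^2\,dx\ge\frac{k^2(L^3-L)}{12}.$$
The right side has order $k^{-1/4}$, which is impossible for small $k$. So $f_\nu$ has distinct one-sided limits at some $c\in(0,L)$. ∎
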